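# Uniqueness, Hardness and Clipping for the Fixed-Point Operator in Variational Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance of a variational Gaussian approximation can be optimized with a fixed-point (FP) update. Sheth & Khardon (2016) analyzed this update under a positivity condition and a monotonicity condition. For the Student's t likelihood, which violates both, they clipped negative site precisions to zero. We ask what is lost when the conditions fail, and what the clipped update computes. First, we prove a dichotomy: either condition alone gives a unique fixed point, while for every family of likelihoods violating both, the optimal bound is NP-hard to approximate. Second, for Student's t regression, hardness persists when the posterior is symmetric and unimodal and the optimal mean is known. Third, for this likelihood the clipped operator has a unique fixed point, which solves a geodesically convex relaxation. With $\nu$ degrees of freedom it loses at most $0.3(\nu+1)$ nats per clipped site. Unless P = NP, this guarantee is optimal up to a factor depending only on $\nu$.

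## 1 INTRODUCTION

Generalized linear models (GLM), Gaussian processes (GP) and sparse GP are all instances of the extended latent Gaussian model (LGM). For variational inference this model can be written as

$$w\sim\mathcal N(\mu,\Sigma),\qquad f_i|w\sim\mathcal N(a_i+d_i^Tw,\,c_i),\qquad p(\text{data}|f)=\prod_{i=1}^n e^{-\ell_i(f_i)},\tag{1}$$

where $w\in R^d$, $d_i\ne0$ and $c_i\ge0$. GLM and GP have $c_i=0$. The posterior over $w$ is approximated by $\mathcal N(\boldsymbol m,V)$, chosen to maximize the variational lower bound (VLB).

Global guarantees for this problem have relied on log-concavity. Challis & Barber (2013) showed that log-concave sites make the VLB concave in $\boldsymbol m$ and the Cholesky factor of $V$. Arridge et al. (2018) showed concavity in $V$ itself for Poisson data. Rates for natural gradient methods were obtained by Kumar et al. (2025) and Lai & Chen (2026) for strongly log-concave targets. The analysis of Sun et al. (2025) reaches a stationary point in general, and the global optimum for log-concave likelihoods. For other likelihoods, much of the attention has gone to the instability caused by negative site precisions and to ways of keeping $V$ positive definite (Jylänki et al., 2011; Wilkinson et al., 2023).

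This paper is motivated by two features of the work of Sheth & Khardon (2016). Their analysis of the FP update assumes that the site precisions are nonnegative and are monotone in the marginal variance. Their implementation replaces negative precisions with zero, and performs well on the Student's t likelihood. But clipping changes the fixed-point equation, so its solutions need not be stationary points of the VLB. We know of no earlier work that identifies these solutions, bounds their loss, or determines the likelihoods for which an exact method can exist.

We give three results. Theorem 1 shows that the two conditions mark the exact boundary between convexity and NP-hardness for the covariance problem. Theorem 2 shows that the hardness does not require a multimodal posterior. Theorems 3 and 4 show that, for Student's t, clipping is an approximation algorithm for this hard problem, and give its exact worst-case constant.

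## 2 FIXED POINT UPDATES AND CLIPPING

This section fixes notation, following Sheth & Khardon (2016). Every loss $\ell$ is assumed continuous, bounded below, and of at most exponential growth. With $X$ standard normal, let $\psi(m,v)=2E\,\ell(m+\sqrt vX)$. This function is smooth for $v>0$ and satisfies the heat equation. The site precision $\gamma$ therefore obeys

$$\gamma=\partial_v\psi=\tfrac12\partial_m^2\psi,\qquad \partial_v\gamma=\tfrac12\partial_m^2\gamma.\tag{2}$$

The variational marginal of $f_i$ has mean $m_i=a_i+d_i^T\boldsymbol m$ and variance $v_i=c_i+d_i^TVd_i$. We hold $\boldsymbol m$ fixed. Up to a constant, $-2\,\text{VLB}$ equals

$$F(V)=\operatorname{tr}(\Sigma^{-1}V)-\log\det V+\sum_i\psi_i(m_i,v_i).\tag{3}$$

Its sublevel sets in $\{V\succ0\}$ are compact, so it has a minimizer $V^*$. Write $D_i=d_id_i^T$, $\gamma_i=\gamma_i(m_i,v_i)$ and $\gamma^+=\max(\gamma,0)$. The FP operator and its clipped version are

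$$T(V)=\Big(\Sigma^{-1}+\sum_i\gamma_iD_i\Big)^{-1},\qquad T_+(V)=\Big(\Sigma^{-1}+\sum_i\gamma_i^+D_i\Big)^{-1}.\tag{4}$$

Fixed points are always taken to be positive definite. The fixed points of $T$ are exactly the stationary points of $F$.

For Student's t with $\nu>0$ degrees of freedom and scale $\sigma$, we choose units with $\nu\sigma^2=1$ and absorb the label into $a_i$. Then $m_i$ is the residual and

$$\ell(f)=\tfrac{\nu+1}{2}\log(1+f^2).\tag{5}$$

## 3 ANALYSIS OF THE FP OPERATOR

Fix a family $\mathcal L$ of losses, and consider all models (1) with $\ell_i\in\mathcal L$. The family satisfies a condition if all its members do. We keep the numbering of Sheth & Khardon (2016).

**Condition 1:** $\gamma\ge0$ everywhere.

**Condition 2a:** $\partial_v\gamma\ge0$ everywhere.

Our constructions have $\mu=\boldsymbol m=0$ and are assembled from blocks. A *block* is a finite list of tuples $(\ell_j,a_j,c_j,t_j)$ with rational $a_j$, $c_j$ and $t_j\neq0$. *Attaching* it along a vector $e$ adds the corresponding sites with $d_j=t_je$. Up to a constant, this adds $g(e^TVe)$ to $F$, where

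$$g(u)=\sum_j\big[\psi_j(a_j,c_j+t_j^2u)-\psi_j(a_j,c_j)\big].$$

We identify the block with $g$. Every block we use is $C^2$ on $[0,\infty)$ and bounded below. A block is *bistable* if, for some $\alpha>0$, the function $\alpha u+g(u)-\log u$ has at least two global minimizers.

**Lemma 1** *Let $h(u)=\alpha_0u+g(u)-\log u$ with $\alpha_0\ge0$. Suppose that $0<u_1<u_0<u_2$ satisfy $h(u_1)<h(u_0)$ and $h(u_2)<\min_{(0,u_0]}h$. Then $g$ is bistable.*

**Proof:** For $\alpha>0$, let $A(\alpha)$ and $B(\alpha)$ be the minima of $h(u)+\alpha u$ over $(0,u_0]$ and $[u_0,\infty)$. Both are attained, and both are concave, hence continuous, in $\alpha$. The assumption on $u_2$ gives $A>B$ for small $\alpha$. For large $\alpha$ we have $A<B$, since $A(\alpha)\le h(u_0/2)+\alpha u_0/2$ and $B(\alpha)\ge B(1)+(\alpha-1)u_0$. Hence $A=B$ for some $\alpha$. This common value is not attained at $u_0$, because $u_1$ does better. ■

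The next lemma uses the following result of Berman & Karpinski (1999). There is $\delta>0$ such that, in 3-regular graphs with edge set $\mathcal E$, it is NP-hard to find a cut within $\delta|\mathcal E|$ of the maximum.

**Lemma 2** *Let $g_0$ be a bistable block, and let $g_2,g_3$ be blocks with $g_2''(0)<0<g_3''(0)$. Then there is $\epsilon>0$ such that finding a rational $V$ with $F(V)\le F(V^*)+\epsilon n$ is NP-hard. This holds for models with an isotropic prior, obtained by attaching these blocks along vectors with at most two nonzero entries.*

**Proof:** Let $\alpha$ witness bistability, and let $\Phi(u)$ be $\alpha u+g_0(u)-\log u$ minus its minimum. Write the smallest and largest zeros of $\Phi$ as $\bar u-\Delta$ and $\bar u+\Delta$. Fix a rational $u^*$ with $|u^*-\bar u|\le\Delta/2$. Put $b_3=g_3''(0)$ and $b_2=-g_2''(0)/6$. By repeating the block $g_2$ we may assume $b_2\ge6b_3$.

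Take a 3-regular graph on $d$ vertices, and a small $s>0$ with $\sqrt s$ rational. For each vertex $j$, attach $g_0$ along the basis vector $e_j$ and $g_2$ along $\sqrt s\,e_j$. For each edge $jl$, attach $g_3$ along both vectors $\sqrt s(e_j\pm e_l)$. Let $\Sigma^{-1}=\alpha_sI$, where

$$\alpha_s=\alpha-s\big(g_2'(0)+6g_3'(0)\big)+3s^2\beta_s.$$

Here $\beta_s$ is chosen to make $\alpha_s$ rational and to converge to $\beta=(2b_2-4b_3)\bar u$ as $s\to0$. For small $s$ we have $\alpha_s>0$.

Let $r_j(y)=g_j(y)-g_j'(0)y$ for $j=2,3$. Hadamard's inequality $\det V\le\prod_jV_{jj}$ gives

$$F(V)\ge\text{const}+s^2\sum_{jl\in\mathcal E}H_s(V_{jj},V_{ll},V_{jl}),\tag{6}$$

with equality for diagonal $V$, where

$$H_s(u,u',t)=\frac{\Phi(u)+\Phi(u')+r_2(su)+r_2(su')}{3s^2}+\sum_\pm\frac{r_3(s(u+u'\pm2t))}{s^2}+\beta_s(u+u').$$

As $s\to0$, the terms not involving $\Phi$ converge, uniformly on bounded sets, to

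$$-b_2(u^2+u'^2)+b_3(u+u')^2+4b_3t^2+\beta(u+u').$$

Substitute $u=\bar u+\Delta x$ and $u'=\bar u+\Delta x'$. By the choice of $\beta$, this limit equals

$$H_0+4b_3t^2+\Delta^2\big[b_3(x+x')^2+b_2(2-x^2-x'^2)\big]\tag{7}$$

for a constant $H_0$.

Let $\chi$ be the indicator of $(u-u^*)(u'-u^*)\ge0$. For $x,x'\in[-1,1]$, the bracket in (7) is at least $4b_3\chi$. It is clearly nonnegative, and when $\chi=1$ there are two cases.

- If $xx'\ge0$, then $(x+x')^2\ge4|x+x'|-4\ge4-4(2-x^2-x'^2)$, and $b_2\ge4b_3$ gives the bound.
- Otherwise one of $|x|,|x'|$ is at most $1/2$, and the bracket is at least $\frac34b_2\ge4b_3$.

Set $\theta=4b_3\Delta^2$. We claim that for all small $s$,

$$H_s\ge H_0+\theta(\chi-\delta/4)\qquad\text{whenever }u,u'>0,\ t^2\le uu'.\tag{8}$$

Suppose that (8) fails at a sequence of points with $s\to0$. The blocks are smooth at zero and bounded below, so $r_j(y)\ge-Cy$ for all $y\geq0$. Therefore

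$$s^2H_s\ge\tfrac13\big(\Phi(u)+\Phi(u')\big)-C's(u+u').$$

Since $H_s$ is bounded above along the sequence and $\Phi(u)\ge\alpha u/2$ for large $u$, the points stay bounded and $\Phi(u)+\Phi(u')\to0$. A subsequence thus converges to a point with $x,x'\in[-1,1]$. Drop the nonnegative $\Phi$ terms and apply (7). Since $\chi$ is upper semicontinuous, we get $\liminf(H_s-\theta\chi)\ge H_0$, a contradiction.

At the four points with $x,x'\in\{-1,1\}$ and $t=0$, the $\Phi$ terms vanish and (7) equals $H_0+\theta\chi$. So $H_s\le H_0+\theta(\chi+\delta/4)$ there for small $s$. Fix an $s$ for which this and (8) hold. The choice does not depend on the graph, so all our models use one fixed finite set of rational parameters.

Given $V$, let $S=\{j:V_{jj}\ge u^*\}$. Compare $V$ with the diagonal matrix that encodes a maximum cut by entries $\bar u\pm\Delta$. By (6) and (8),

$$F(V)-F(V^*)\ge s^2\theta\big(\text{maxcut}-\text{cut}(S)-\delta|\mathcal E|/2\big).$$

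If the left side is at most $s^2\theta\delta|\mathcal E|/2$, then $S$ is within $\delta|\mathcal E|$ of the maximum cut. Finally, $n$ is a constant multiple of $|\mathcal E|$. ■

**Theorem 1** *(1) If $\mathcal L$ satisfies Condition 1, or satisfies Condition 2a, then in every model $V^*$ is the only fixed point of $T$, and it solves a strictly convex program.*

*(2) Otherwise, for every $d$ there is a model in which $T$ has at least $3^d$ fixed points. Moreover, for some $\epsilon>0$ it is NP-hard, given a model and $\boldsymbol m$, to maximize the VLB over $V$ to within $\epsilon n$.*

**Proof:** Part (1) uses known arguments. Under Condition 2a each $\psi_i$ is convex in $v$, so $F$ is strictly convex in $V$, as in Arridge et al. (2018). Under Condition 1, (2) shows that $\psi$ is convex in $m$, and letting $v\to0$ shows that $\ell$ is convex. Let $L$ be the Cholesky factor of $V$ and let $Z\sim\mathcal N(0,I)$. Then $\psi_i=2E\,\ell_i(m_i+\sqrt{c_i}X+d_i^TLZ)$ is convex in $L$, and $F$ is strictly convex in $L$, as in Challis & Barber (2013). In both cases $F$ has only one stationary point.

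For part (2), some loss has $\gamma<0$ at a point, and some loss has $\partial_v\gamma<0$ at a point $(a,c)$ with $c>0$. The second loss also has $\partial_v\gamma>0$ somewhere. If it did not, (2) would make $\gamma(\cdot,c)$ concave and nonconstant. It would then tend to $-\infty$ in one direction, and $\psi(\cdot,c)$ would be unbounded below. By continuity the three points can be taken rational. They give single-site blocks with

$$g_1'(0)<0,\qquad g_2''(0)<0,\qquad g_3''(0)>0.$$

We next build a bistable block. Choose $u_2$ so that $g_2$ is strictly concave on $[0,u_2]$, and choose $\lambda$ strictly between $g_2(u_2)/u_2$ and $g_2'(0)$. Then $g_2(u)-\lambda u$ is positive on some interval $(0,u_0]$ and negative at $u_2$. Take a positive integer $M$ with $\alpha_0=-\lambda-Mg_1'(0)\ge0$. As the integer $N$ grows,

$$\hat g(u)=\alpha_0u+g_2(u)+MN^2g_1(u/N^2)$$

converges to $g_2(u)-\lambda u$ uniformly on $[0,u_2]$. For large $N$ and small $u_1>0$ we therefore have $\hat g(u_1)<\hat g(u_0)$ and $\hat g(u_2)<\min_{[0,u_0]}\hat g$. For a large integer $R$, Lemma 1 applies to $h=R\hat g-\log u$. Thus $g_0=R(\hat g-\alpha_0u)$ is a bistable block, and Lemma 2 gives hardness.

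For the count of fixed points, attach $g_0$ along each axis and take $\Sigma^{-1}=\alpha I$, where $\alpha$ witnesses bistability. By Rolle's theorem $\alpha u+g_0(u)-\log u$ has at least three stationary points. Every diagonal matrix with entries among them is a fixed point. ■

### 3.1 Applicability of the Dichotomy

Condition 1 is log-concavity. By (2), Condition 2a says that $\gamma$ is convex in $m$, so it fails whenever $\gamma(\cdot,v)$ is bounded and nonconstant. Condition 2b of Sheth & Khardon (2016), $\partial_v\gamma\le0$, adds no case: the proof above shows that it forces $\partial_v\gamma=0$.

**Remark 1** *(1) The phase retrieval likelihood $\mathcal N(y|f^2,\sigma^2)$ has $\gamma=(6m^2+6v-2y)/\sigma^2$. It is not log-concave for $y>0$, yet its covariance problem is convex. (2) The problem is NP-hard for Student's t and for every bounded nonconstant loss, such as the logistic likelihood with label noise. (3) Logistic sites and phase retrieval sites each give a convex problem, but the family containing both is NP-hard.*

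### 3.2 Hardness for Unimodal Posteriors

Spurious solutions of the variational equations are known to arise near extra critical points of the posterior (Katsevich & Rigollet, 2024), while symmetry can guarantee recovery of the mean (Margossian & Saul, 2025). The problem remains hard for symmetric posteriors with a single critical point.

**Theorem 2** *For every $\nu>0$ there is $\epsilon>0$ such that maximizing the VLB of a Student's t GLM to within $\epsilon n$ is NP-hard. This holds even when the posterior density is even, its only critical point is its mode at zero, and $\boldsymbol m=0$ is the optimal mean for every $V$.*

**Proof:** Call a polynomial $P$ *admissible* if it is even, nondecreasing on $[0,\infty)$, and a positive multiple of a product of factors $1+(a+tx)^2$ with rational $a,t$. By (5), it defines a block with all $c_j=0$, namely

$$g(u)=(\nu+1)\,E\log\frac{P(\sqrt uX)}{P(0)}\ge0.$$

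In a model built from such blocks, the negative log posterior is $\alpha_s\|w\|^2/2$ plus a sum of terms $\frac{\nu+1}2\log P(e^Tw)$. It is even and has positive radial derivative away from zero. The sublevel sets of $P$ are centered intervals, so $E\log P(m+\sqrt uX)$ is smallest at $m=0$. Hence $\boldsymbol m=0$ is optimal for every $V$. It remains to supply admissible blocks for Lemma 2.

The polynomial $1+x^2$ gives $g_2''(0)=-3(\nu+1)$. The polynomial $4+x^4=(1+(x+1)^2)(1+(x-1)^2)$ gives $g_3''(0)=\frac32(\nu+1)$.

For $g_0$, take $A>1$ and odd $N$, and let $P_N(x)=p_N(x^2)$, where

$$p_N(y)=1+y/N+A\big(1-(1-y/N)^N\big).$$

For $y\ge0$ we have $p_N'(y)\ge1/N$ and $1\le p_N(y)\le1+y+A(1+e^y)$. By dominated convergence, the associated functions $g$ converge pointwise to the bounded function

$$g_\infty(u)=(\nu+1)\,E\log\big(1+A(1-e^{-uX^2})\big).$$

For $h=g_\infty-\log u$ we have

$$h(1/A)\le(\nu+1)\log2+\log A,\qquad h(1)\ge(\nu+1)\big(\log A+E\log(1-e^{-X^2})\big),$$

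where the first bound uses Jensen's inequality and the last expectation is finite. Since $\nu>0$, a large $A$ gives $h(1/A)<h(1)$. Also $h(u_2)<0$ for some $u_2>1$. Both strict inequalities persist for $P_N$ when $N$ is large.

The roots $\rho\pm\mathrm i\omega$ of $P_N$ are nonreal and symmetric under $\rho\mapsto-\rho$. Each conjugate pair contributes a factor $1+((x-\rho)/\omega)^2$. Move $\rho$ and $\omega$ to nearby rationals, preserving the symmetry. A small move preserves the two inequalities. It also keeps $p_N'$ positive on $[0,\infty)$, because $p_N'(y)/(1+y)^{N-1}$ is bounded away from zero. The resulting polynomial is admissible. Its block has $h\ge0$ on $(0,1]$, so Lemma 1 applies with $u_1=1/A$ and $u_0=1$. ■

## 4 ANALYSIS OF THE CLIPPED OPERATOR

We first identify the objective behind $T_+$ under the following condition.

**Condition 3:** for each $m$, the function $v\,\gamma^+(m,v)$ is nondecreasing in $v$.

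This is the analogue of the monotonicity condition for robust scatter estimators (Kent & Tyler, 1991). The convexity argument below comes from that literature (Wiesel, 2012). Define

$$\bar\psi(m,v)=\inf_{v'\ge v}\psi(m,v'),$$

and let $\bar F\le F$ be given by (3) with $\bar\psi$ in place of $\psi$.

**Proposition 1** *Under Condition 3, $\bar F$ is strictly convex along every geodesic $V(t)=V^{1/2}e^{tY}V^{1/2}$ with symmetric $Y\ne0$. Its minimizer $V_+$ is the only fixed point of $T_+$, and*

$$\bar F(V_+)\le F(V^*)\le F(V_+).\tag{9}$$

**Proof:** By Condition 3, once $\gamma(m,v)$ is positive it stays positive as $v$ grows. So there is a threshold $v_0\in[0,\infty]$ such that $\psi$ is nonincreasing before $v_0$ and increasing after it. Thus $\bar\psi$ is constant before $v_0$ and equals $\psi$ after it, and $\partial_v\bar\psi=\gamma^+$. The stationary points of $\bar F$ are therefore the fixed points of $T_+$.

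With $u=e^x$ and $v=c+u$, the derivative of $x\mapsto\bar\psi(m,c+e^x)$ is $\frac{u}{c+u}\cdot v\gamma^+(m,v)$. This is nonnegative and nondecreasing, so the function is convex and nondecreasing. Also $d_i^TV(t)d_i$ is a nonnegative combination of exponentials in $t$, so its logarithm is convex. Hence every site term is convex in $t$.

The term $\log\det V(t)$ is affine in $t$. The term $\operatorname{tr}(\Sigma^{-1}V(t))$ is strictly convex, being a positive combination of exponentials whose rates are the eigenvalues of $Y$. Any two positive definite matrices are joined by a geodesic, and $\bar F$ has compact sublevel sets. So $\bar F$ has exactly one stationary point, its minimizer. Finally, $\bar F(V_+)\le\bar F(V^*)\le F(V^*)$. ■

### 4.1 Applicability to the Student's t Likelihood

For this likelihood $\gamma$ changes sign, and neither $\gamma$ nor $v\gamma$ is monotone in $v$ in general. The key fact is that $v\gamma$ can decrease only where it is clipped.

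**Lemma 3** *The loss (5) satisfies Condition 3. In addition, $|\gamma|$, $|v\gamma|$ and $|v^2\partial_v\gamma|$ are at most $\nu+1$, and $\gamma>0$ whenever $|m|\le1$.*

**Proof:** For $z=x+\mathrm iy$ with $x>0$ and $y\ge0$, let $J_k(z)=\int_0^\infty t^ke^{-zt-t^2/2}dt$. Then $J_k'=-J_{k+1}$, and integration by parts gives

$$J_1+zJ_0=1,\qquad J_{k+1}+zJ_k=kJ_{k-1}\quad(k\ge1).\tag{10}$$

We have $\ell''(f)=(\nu+1)\operatorname{Re}\int_0^\infty te^{-t(1+\mathrm if)}dt$ and $\gamma=E\,\ell''(m+\sqrt vX)$. With $z=(1+\mathrm i|m|)/\sqrt v$ this gives

$$v\gamma=(\nu+1)\operatorname{Re}J_1,\qquad v\,\partial_v(v\gamma)=\tfrac{\nu+1}2\operatorname{Re}(zJ_2),\qquad v^2\partial_v\gamma=-\tfrac{\nu+1}2\operatorname{Re}J_3.\tag{11}$$

The three bounds follow from $|\ell''|\le\nu+1$, $|J_1|\le J_1(0)=1$ and $|J_3|\le J_3(0)=2$.

Since $e^{-t^2/2}=Ee^{-\mathrm itX}$, we have $J_0=E[1/(z+\mathrm iX)]=E[z/(z^2+X^2)]$. By (10), $J_1=E[X^2/(z^2+X^2)]$. Therefore

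$$\operatorname{Im}J_1\le0.\tag{12}$$

The same formula gives $\operatorname{Re}J_1>0$ when $\operatorname{Re}z^2\ge0$, that is, when $|m|\le1$.

Let $W_k=J_k\overline{J_{k-1}}$ and $W=W_2$. We show that $zW$ lies in the closed first quadrant. Multiplying (10) by $\overline{J_k}/k!$ and conjugating gives

$$\frac{W_k}{(k-1)!}=\bar z\,\frac{|J_k|^2}{k!}+\frac{\overline{W_{k+1}}}{k!}.\tag{13}$$

The last term tends to zero as $k\to\infty$. Indeed, $|J_k(z)|\le J_k(x)$, and (10) gives $J_{k+1}(0)J_k(0)=k!\sqrt{\pi/2}$. Moreover $J_k(x)/J_k(0)=Ee^{-x\|Z\|}\to0$, where $Z$ is standard normal in $R^{k+1}$. Iterating (13) from $k=2$ yields

$$W=\bar z\sum_{k=2,4,\dots}\frac{|J_k|^2}{k!}+z\sum_{k=3,5,\dots}\frac{|J_k|^2}{k!}.$$

Both series converge, because their terms enter the real part with the same sign. It follows that $\operatorname{Re}W\ge0$ and $\operatorname{Im}(zW)\ge0$.

Next, (10) gives

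$$\partial_xW=-J_3\overline{J_1}-|J_2|^2=zW-2|J_1|^2-|J_2|^2.$$

So $\partial_x\operatorname{Im}W=\operatorname{Im}(zW)\ge0$. As $W\to0$ when $x\to\infty$, we get $\operatorname{Im}W\le0$. Hence $\operatorname{Re}(zW)=x\operatorname{Re}W-y\operatorname{Im}W\ge0$.

Now suppose that $\gamma>0$, so that $\operatorname{Re}J_1>0$. Using (12),

$$|J_1|^2\operatorname{Re}(zJ_2)=\operatorname{Re}(zWJ_1)=\operatorname{Re}(zW)\operatorname{Re}J_1-\operatorname{Im}(zW)\operatorname{Im}J_1\ge0.$$

By (11), $v\gamma$ has a nonnegative derivative wherever it is positive. This is Condition 3. ■

Let $k(V)$ be the number of sites with $\gamma_i\le0$ at $V$. By Lemma 3, only sites with residual $|m_i|>1$ can be counted. Define

$$\kappa=\sup_{y>0}E\big[-\log|1+X/y|\big].$$

**Theorem 3** *In every Student's t model and for every $\boldsymbol m$, $T_+$ has a unique fixed point $V_+$, and*

$$\text{VLB}(V^*)-\text{VLB}(V_+)\le\kappa(\nu+1)\,k(V_+).$$

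*We have $\kappa<0.3$, and for no $\nu$ can $\kappa$ be replaced by a smaller constant.*

**Proof:** Uniqueness follows from Proposition 1 and Lemma 3. By (9), the loss is at most $\frac12\sum_i(\psi_i-\bar\psi_i)$, evaluated at $V_+$. Sites with $\gamma_i>0$ contribute zero.

For the other sites, let $C$ be a standard Cauchy variable. The Poisson integral formula gives $E\log|f+C|=\frac12\log(1+f^2)$. Thus $\frac12\psi(m,v)=(\nu+1)E\log|U|$, where $U=m+C+\sqrt vX'$ and $X'$ is another independent standard normal. Conditioning on $U$, we get for every $v'\ge v$

$$\tfrac12\big(\psi(m,v)-\psi(m,v')\big)=(\nu+1)\,E\big[-\log|1+\sqrt{v'-v}\,X/U|\big]\le\kappa(\nu+1).\tag{14}$$

This proves the inequality.

The density of $X/y$ at $t$ is even and at most $1/(|t|\sqrt{2\pi e})$. Pairing $t$ with $-t$ and discarding the negative part of the integrand gives

$$\kappa\le\frac1{\sqrt{2\pi e}}\int_0^{\sqrt2}\frac{-\log|1-t^2|}{t}\,dt=\frac{\pi^2}{8\sqrt{2\pi e}}<0.3.$$

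For sharpness, take $d=1$, $\Sigma=1$, $\boldsymbol m=0$, and $n$ identical sites with $a_i=a$, $c_i=0$ and $d_i=1$. As $a\to\infty$ we have $a^2\gamma(a,1)\to-(\nu+1)$. So for large $a$, $V_+=1$ and $k(V_+)=n$. Compare this with $V=a^2/y^2$ and let $n\to\infty$. The limiting loss per site is at least $\frac12(\psi(a,1)-\psi(a,a^2/y^2))$. As $a\to\infty$, this tends to $(\nu+1)E[-\log|1+X/y|]$, and $y>0$ is arbitrary. ■

In particular, a fixed point of $T$ at which every $\gamma_i$ is positive is globally optimal. This is a checkable counterpart, for Student's t, of Proposition 1 of Sheth & Khardon (2016).

### 4.2 Convergence of the Damped Update

We next show that $V_+$ can be computed. We damp the update in the precision matrix, as in Khan & Lin (2017). The descent step is a relative smoothness argument (Lu et al., 2018; Sun et al., 2025). Let

$$\Lambda=1+n(\nu+1),\qquad K=1+(\nu+1)\sum_id_i^T\Sigma d_i.$$

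**Theorem 4** *In a Student's t model, let $V_0=\Sigma$ and $V_{t+1}^{-1}=(1-\frac1\Lambda)V_t^{-1}+\frac1\Lambda T_+(V_t)^{-1}$. Then $V_t\to V_+$, and for $t\ge1$,*

$$\text{VLB}(V^*)-\text{VLB}(V_t)\le\kappa(\nu+1)\,k(V_t)+\frac{2\Lambda d\log^2K}{t}.$$

**Proof:** Since $0\le\gamma^+\le\nu+1$, the matrices $V_t$ and $V_+$ all lie between $\Sigma/K$ and $\Sigma$. Fix $V=V_t$ and let $G=V^{1/2}T_+(V)^{-1}V^{1/2}-I$. From $V\preceq\Sigma$ and $v\gamma\le\nu+1$ we get $-I\prec G\preceq n(\nu+1)I$.

Consider $V'=V^{1/2}SV^{1/2}$ with $S\succ0$. Let $u_i=d_i^TVd_i$, $u_i'=d_i^TV'd_i$ and $\omega(\rho)=\rho-1-\log\rho$. By Lemma 3, the function $\bar\psi(m_i,c_i+u)+(\nu+1)\log u$ is concave in $u$. So in moving from $V$ to $V'$, site $i$ increases by at most

$$\gamma_i^+(u_i'-u_i)+(\nu+1)\,\omega(u_i'/u_i).$$

The ratio $u_i'/u_i$ is a convex combination of the eigenvalues of $S$. As $\omega$ is convex and nonnegative, $\omega(u_i'/u_i)\le\operatorname{tr}\omega(S)$. Summing over the sites and adding the other terms of $\bar F$ gives

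$$\bar F(V')-\bar F(V)\le\operatorname{tr}\big(G(S-I)\big)+\Lambda\operatorname{tr}\omega(S).$$

The update has $S=(I+G/\Lambda)^{-1}$. If $\tau_j\in(-1,1)$ are the eigenvalues of $G/\Lambda$, the right side equals

$$-\Lambda\sum_j\big(\tau_j-\log(1+\tau_j)\big)\le-\frac{\|G\|_F^2}{4\Lambda}.$$

Let $\delta_t=\bar F(V_t)-\bar F(V_+)$. The geodesic from $V$ to $V_+$ has $\|Y\|_F\le\sqrt d\log K$, and the initial slope of $\bar F$ along it is $\operatorname{tr}(GY)$. By Proposition 1, $\delta_t\le\|G\|_F\sqrt d\log K$. With $B=4\Lambda d\log^2K$ we obtain $\delta_{t+1}\le\delta_t-\delta_t^2/B$, and so $\delta_t\le B/t$. Compactness and uniqueness of the minimizer give $V_t\to V_+$.

Finally, (9) gives $F(V_t)-F(V^*)\le F(V_t)-\bar F(V_t)+\delta_t$. Applying (14) and dividing by two completes the proof. ■

Thus polynomially many updates bring the error below $0.3(\nu+1)k+1$. Since $k\le n$, Theorem 2 shows that no polynomial-time method guarantees error $\epsilon k+1$ for a sufficiently small $\epsilon=\epsilon(\nu)>0$, unless P = NP.

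### 4.3 Discussion: Clipping and the Extended LGM

The relaxation has an interpretation inside model (1). Because $v_i=c_i+d_i^TVd_i$, the infimum defining $\bar\psi$ is an infimum over conditional variances $c_i'\ge c_i$. Writing $F_{c'}$ for the objective with these variances,

$$\bar F(V)=\inf_{c'\ge c}F_{c'}(V).$$

For Student's t the infimum is attained, since $\psi\to\infty$ as $v\to\infty$. If $c'$ attains it at $V_+$, then $F_{c'}(V)\ge\bar F(V)\ge\bar F(V_+)=F_{c'}(V_+)$ for every $V$.

Clipping therefore returns the exactly optimal covariance of a modified model. In that model each outlier receives its own extra Gaussian noise, with variance chosen to maximize the VLB. Optimizing $V$ alone is NP-hard, whereas optimizing it together with these $n$ variances reduces to a geodesically convex problem.

## 5 CONCLUSIONS

Conditions 1 and 2a were introduced as sufficient conditions for the analysis of one iteration. They also characterize the covariance problem itself: either one gives convexity, and the failure of both gives NP-hardness. For Student's t, clipping replaces the hard problem by a relaxation with a unique solution, at a worst-case loss of the best order achievable in polynomial time.

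Two questions remain open. The guarantees for clipping compare covariances at a fixed mean, and our convergence proof uses damping, so convergence of the undamped scheme that alternates with mean updates is not established here. In addition, Condition 3 forces $\psi$ to grow at least logarithmically in $v$ once $\gamma$ is positive. It therefore excludes bounded nonconstant losses, for which a different relaxation may be needed.
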